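# Hearing Gradient Noise: What the Testing Losses of Multi-Epoch SGD Determine

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the expected testing loss of stochastic gradient descent (SGD) reveals about the loss landscape. For SGD started in the basin of a generic minimum, we answer exactly: for every $E\ge2$, the expected testing losses of $E$-epoch SGD carry the same information about the noise as the joint laws of one datapoint's gradients at $E$ weights. Each further epoch reveals strictly more, and all epochs together determine the law of the gradient field. For generic noise, two epochs also determine the dimension, the testing loss, and the Riemannian metric on the basin. These results hold even when SGD starts at the minimum, where noiseless descent does not move.

## Introduction

Gradient noise leaves traces in the testing loss. Tenka computes these traces by expanding SGD's expected testing loss as a sum over diagrams. That expansion has two inputs. One is the *landscape*, a distribution over loss functions. The other is the *grid*, which records which training point is used at which step.

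We pose the inverse problem. Suppose we know the expected final testing loss for every learning rate and every grid with $E$ epochs. What do we know about the landscape? We find that **$E$ epochs reveal exactly the joint law of a datapoint's gradients at $E$ weights**.

One direction is intuitive, since SGD queries each training point only $E$ times. The other meets three obstacles. *First*, the observations are **averaged**. We see the mean of one scalar, and we cannot choose or inspect any datapoint. *Second*, the tensors are **contracted**. Every diagram sums over all its indices, and on quadratic landscapes this destroys almost everything. *Third*, each point is **masked**. An epoch must use all $N$ training points, whose combined effect dwarfs that of any one.

Our method uses the order of the data. We take alternating sums over grids that differ by a few transpositions, which cancels the background. As the learning rate shrinks, these sums converge to series of exponentials in the times between transpositions. Near a generic minimum the exponents are distinct, so we can read off each coefficient. A point that is transposed in two epochs then acts as a pair of derivatives of known strength. Many such points together measure how one further point acts at each of its $E$ uses.

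## Paradigmatic example

We first show why the answer must depend on the testing loss, and then describe the basic measurement.

### Notation and assumptions, I

A landscape is a distribution $\mathcal D$ over functions $l_x:\mathbb R^p\to\mathbb R$, together with an initialization $\theta_0$. Its mean $l$ is the testing loss. Weight space carries a metric $g$, which is Euclidean for ordinary SGD. We write

$$V_x=-g^{-1}\nabla l_x,\qquad V=\mathbb E[V_x]=-g^{-1}\nabla l,\qquad X_x=V_x-V .$$

An **$E$-epoch grid** $\pi=(n_t:0\le t<T)$ is a concatenation of $E$ permutations of $N$ indices, for any $N$. So $T=NE$, and batches have size one. We draw $N$ independent training points from $\mathcal D$ and set

$$\theta_{t+1}=\theta_t+\eta V_{n_t}(\theta_t),\qquad L(\pi,\eta)=\mathbb E[l(\theta_T)].$$

For Euclidean $g$, the Taylor coefficients of $L(\pi,\cdot)$ at $0$ are Tenka's sums over diagrams and histories.

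Let $\phi_\tau$ be the flow of $V$, and let $U_\tau f=f\circ\phi_\tau$. Vector fields act on functions by differentiation. Tildes mark the objects of a second landscape, and $\mathbb N$ includes $0$.

### Quadratic landscapes hide their noise

**Prop 0.** *Let $g$ be Euclidean and $l_x(\theta)=\frac12\sum_i\lambda_i(\theta^i)^2+\xi_x\cdot\theta$, with $\mathbb E\xi_x=0$. Then every $L(\pi,\eta)$ depends on the law of $\xi_x$ only through the $p$ variances $\mathbb E(\xi_x^i)^2$.*

*Proof.* Each $\theta_T^i$ is an affine function, with deterministic coefficients, of the independent variables $\xi_n^i$. The testing loss is a weighted sum of the $(\theta^i_T)^2$. □

So here no number of epochs detects skewness, or even correlation between coordinates.

### A reused point is a calibrated instrument

Start at a minimum $\theta_\star$ with Hessian eigenvalues $\lambda_i$ and gradient covariance $C$. Let one datapoint act twice, a time $\tau_1$ apart, and test a time $\tau_2$ later. The joint effect of the two uses is governed by

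$$\mathbb E\,(X_xU_{\tau_1}X_xU_{\tau_2}l)(\theta_\star)=\sum_i\lambda_iC_{ii}\,e^{-\lambda_i(\tau_1+2\tau_2)}.$$

This is the re-summed diagram that contracts $C$ with the Hessian. Its $i$th term reveals $C_{ii}$. Within that term, the point acts as a derivative $\partial_i$ at each of its two uses.

We will surround a point of interest with many such pairs of derivatives. A quadratic loss cannot survive more than two of them, but a generic loss survives any number.

## Inverse theory of SGD

### Notation and assumptions, II

REGULARITY — We assume that $g$ and $l$ are real analytic. The fields $V_x$ extend holomorphically to a common complex neighborhood of $\mathbb R^p$, on whose compact subsets they are bounded uniformly in $x$. For each $k\ge1$, $\nabla^kV_x$ is bounded on $\mathbb R^p$ uniformly in $x$.

THE MINIMUM — We assume that $\phi_\tau(\theta_0)$ converges to a non-degenerate minimum $\theta_\star$ of $l$. We permit $\theta_0=\theta_\star$. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ be the Hessian there, in a $g$-orthonormal eigenbasis.

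LINEARIZING COORDINATES — We use Poincaré's theorem (Arnold 1988, §24). It says that an analytic vector field with linear part $-\Lambda$ is conjugate to that linear part by a unique analytic germ tangent to the identity, provided all $\lambda_i>0$ and $\lambda_i\ne\lambda\cdot\alpha$ for all $\alpha\in\mathbb N^p$ with $|\alpha|\ge2$.

The theorem applies when the $\lambda_i$ are linearly independent over $\mathbb Q$. Extending the germ along the flow gives an analytic diffeomorphism $h$ from $\mathbb R^p$ onto the basin of $\theta_\star$, with $\phi_\tau(h(z))=h(e^{-\tau\Lambda}z)$. Near $0$ we write

$$F(z)=l(h(z))=\sum_\alpha F_\alpha z^\alpha=l(\theta_\star)+\tfrac12\sum_i\lambda_iz_i^2+O(|z|^3).$$

Expressing $X_x$ in the coordinates $z$, we put

$$C_{ij}=\mathbb E[X_x^i(0)X_x^j(0)],\qquad \kappa_i=\mathbb E[X_x^i(0)\,\partial_iX_x^i(0)].$$

Thus $C$ is the gradient covariance at $\theta_\star$, and $2\kappa_i$ is the slope of the $i$th noise variance along the $i$th linearizing axis.

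**Definition 1.** The minimum is **generic** when the $\lambda_i$ are linearly independent over $\mathbb Q$ and $F_\alpha\neq0$ for all $|\alpha|\ge3$. The noise is **generic** when $C$ is non-singular and every $\kappa_i\ne0$. ◇

**Definition 2.** The **$E$-point laws** of a landscape are the laws of $(\nabla l_x(w_1),\dots,\nabla l_x(w_E))$ for $w_1,\dots,w_E\in\mathbb R^p$. ◇

Generic noise is defined by finitely many inequalities. The next result justifies the name for minima.

**Prop 1.** *Let $g$ be Euclidean and $\theta_\star=0$. For $\lambda$ outside a fixed null set, and any $l$ with Hessian $\Lambda$ at $0$, the loss $l+c(\theta)e^{-|\theta|^2}$ has a generic minimum at $0$ for almost every cubic form $c$.*

### Main result

**Theorem 1.** *Let $E\ge2$. Suppose two landscapes share $g$, $l$ and $\theta_0$, the minimum is generic, and the first landscape has $C_{ii}>0$ for all $i$. The following are equivalent.*

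1. *For every $E$-epoch grid $\pi$, the functions $L(\pi,\cdot)$ and $\tilde L(\pi,\cdot)$ have the same Taylor series at $0$.*
2. *For every $E$-epoch grid $\pi$ and every $\eta$, $L(\pi,\eta)=\tilde L(\pi,\eta)$.*
3. *The two landscapes have the same $E$-point laws.*

Theorem 1 assumes no parametric form for the noise. For generic noise, we need not know the testing loss or the geometry in advance.

**Theorem 2.** *Let $E\ge2$. Take two landscapes, each with its own dimension, metric and initialization, and each with a generic minimum and generic noise. Suppose $L=\tilde L$ on all $E$-epoch grids. Then $p=\tilde p$, and there is an analytic isometry $\psi$ between the two basins with*

$$\tilde l\circ\psi=l,\qquad\psi(\theta_0)=\tilde\theta_0 .$$

*Moreover, $\psi$ identifies the moments $\mathbb E[X_x(w_1)\otimes\dots\otimes X_x(w_m)]$ of the two landscapes for all $m\le E$.*

**Remark 1.** Noise is essential to Theorem 2. Adding $\omega\otimes\omega$ to $g$, for any one-form $\omega$ with $\omega(V)=0$, changes the metric but changes no gradient flow trajectory. ◇

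**Remark 2.** The proof that (2) implies (3) uses only *differences* between grids with the same $N$, $E$ and $\eta$. Tenka notes that the corollaries of the diagram expansion do not depend on how the data are permuted between epochs. Theorem 1 shows that, at higher orders, this dependence encodes the $E$-point laws. ◇

## Consequences of the theory

Throughout this section, $g$ is Euclidean.

### Diagram sums are complete invariants

**Corollary 1.** *Take two landscapes with generic minima and generic noise, and let $E\geq 2$. They have the same $E$-epoch testing losses if and only if a rigid motion identifies their initializations, testing losses and $E$-point laws. If this holds for every $E\ge 2$, then one rigid motion identifies the laws of their gradient fields.*

### Each epoch reveals something new

**Corollary 2.** *Fix $E\ge1$, a testing loss with a generic minimum, and an initialization in its basin. There are two landscapes with these data whose testing losses agree on every $E$-epoch grid at every learning rate, but differ on some $(E+1)$-epoch grid.*

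### Two epochs often reveal everything

**Corollary 3.** *In the setting of Theorem 1, suppose that for some weight $w$, the field $\nabla l_x$ is a measurable function of the vector $\nabla l_x(w)$. If $L=\tilde L$ on two-epoch grids, then $\nabla l_x$ and $\nabla\tilde l_x$ have the same law as random fields.*

Regularized logistic regression satisfies the extra hypothesis, because the gradient at $w=0$ reveals the product of label and feature vector.

## Discussion

### Related work

The closest work is Tenka's, which supplies the landscapes, grids and expansion that we invert. That paper identifies particular traces of noise, such as the effect of skewness and the leading difference between one epoch and many. Theorem 1 characterizes all such traces together. Other work studies how data order affects optimization (Rajput, Lee, and Papailiopoulos 2022; Nguyen, Phan, and Kalagnanam 2026). Sevetlidis and Pavlidis (2026) use process tomography to measure memory in SGD.

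Yang (2026) asks what a scalar learning curve identifies in the deterministic flow of a quadratic network. Boullé et al. (2026) study the recovery of coefficients of analytic systems from a single input and its response. Our unknown is instead a probability law on a function space, and we see only averages. We know of no earlier identification of such a law from expected testing losses.

In control theory, input-output behavior determines a minimal analytic system up to diffeomorphism (Sussmann 1977). Varaiya conjectured that for gradient systems the diffeomorphism is an isometry. Cortés, van der Schaft, and Crouch (2005) obtain an isometry when the diffeomorphism is known to respect the connections. There the experimenter selects which vector field acts. Theorem 2 needs no such access and no hypothesis on connections, though it does need a generic minimum and full-rank noise.

We borrow several ideas. The form of the question is Kac's (1966). Rational independence is the standard way to separate the modes of a potential well in inverse spectral theory (Guillemin and Uribe 2007; Hezari 2009). Our products of flows and vector fields are Volterra kernels (Lesiak and Krener 1978). Exchanging one training point at a time is Lindeberg's (1922) method. The $E$-point laws resemble the $n$-point motions of stochastic flows (Le Jan and Raimond 2004).

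### Conclusion

With $E\ge2$ epochs, SGD queries each datapoint $E$ times. In the basin of a generic minimum, the expected testing losses retain everything that $E$ queries can reveal about the noise. The blindness in Prop 0 is an exceptional case.

Our results concern exact expectations. The proofs use analytic continuation and give no stability or sample-size guarantee. They also require an isolated minimum, so they do not cover valleys of minima.

## References

Arnold, V. I. 1988. *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer.

Boullé, N.; Halikias, D.; Otto, S. E.; and Townsend, A. 2026. One-shot Identification of Analytic Systems. arXiv:2611.30470.

Cortés, J.; van der Schaft, A.; and Crouch, P. E. 2005. Characterization of Gradient Control Systems. *SIAM J. Control Optim.*

Guillemin, V.; and Uribe, A. 2007. Some Inverse Spectral Results for Semi-classical Schrödinger Operators. *Math. Res. Lett.*

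Hezari, H. 2009. Inverse Spectral Problems for Schrödinger Operators. *Comm. Math. Phys.*

Kac, M. 1966. Can One Hear the Shape of a Drum? *Amer. Math. Monthly*.

Le Jan, Y.; and Raimond, O. 2004. Flows, Coalescence and Noise. *Ann. Probab.*

Lesiak, C.; and Krener, A. 1978. The Existence and Uniqueness of Volterra Series for Nonlinear Systems. *IEEE Trans. Automat. Control*.

Lindeberg, J. W. 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*

Nguyen, L. M.; Phan, D. T.; and Kalagnanam, J. 2026. Learning to Shuffle: Block Reshuffling and Reversal Schemes for Stochastic Optimization. arXiv:2604.00260.

Rajput, S.; Lee, K.; and Papailiopoulos, D. 2022. Permutation-Based SGD: Is Random Optimal? *ICLR*.

Sevetlidis, V.; and Pavlidis, G. 2026. Process-Tensor Tomography of SGD. arXiv:2601.16563.

Sussmann, H. 1977. Existence and Uniqueness of Minimal Realizations of Nonlinear Systems. *Math. Systems Theory*.

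Tenka, S. C. A Perturbative Analysis of Stochastic Gradient Descent. Manuscript, MIT CSAIL.

Yang, D. 2026. Spectral Indistinguishability and Learning-Curve Identifiability in Quadratic Networks. arXiv:2610.20678.

## Organization of the appendix

The appendix has three tasks:

- to turn alternating sums of testing losses into products of operators;
- to read moments of the noise from those products;
- to prove the results stated above.

## Mathematics of the theory

### Definitions

**Definition 3 (Probes).** A **probe** consists of a horizon $t>0$ and $r\ge0$ **swaps**. A swap is a pair of instants $s<s'$ in one interval $((e-1)t/E,\,et/E)$, and $e\in\{1,\dots,E\}$ is its epoch. All $2r$ instants are distinct. The swaps are partitioned into **groups**, and the swaps of one group lie in different epochs. ◇

For small $\eta>0$, put $N=\lfloor t/(E\eta)\rfloor$ and identify the instant $s$ with the step $\lfloor sT/t\rfloor$. Reserve one training point for each group. Reserve one more for each swap, and call it that swap's *stand-in*.

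A swap has two states. State $+$ puts the group's point at $s$ and the stand-in at $s'$, and state $-$ does the reverse. Fill the remaining steps of each epoch with the remaining points in a fixed order. This gives $2^r$ grids of $E$ epochs. Let $S(\eta)$ be the sum of their losses $L(\pi,\eta)$, each multiplied by the product of its $r$ signs.

The instants cut $[0,t]$ into gaps $\tau_0,\dots,\tau_{2r}$. Given a differential operator for each swap, form

$$\sum\pm\,\big(U_{\tau_0}B_1U_{\tau_1}\cdots B_{2r}U_{\tau_{2r}}l\big)(\theta_0).\tag{1}$$

Here $B_k$ is the operator at the $k$th instant. The sum has $2^r$ terms: each swap places its operator at $s$ with sign $+$ or at $s'$ with sign $-$, and places the identity at its other instant.

Expression (1) is multilinear in the operators. So we may instead give each group of size $m$ a **load**, meaning a linear combination of expectations of tensors $A_1\otimes\dots\otimes A_m$. We call the result the probe's **value**. We use two kinds of load:

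$$M_m=\mathbb E[X_x\otimes\dots\otimes X_x],\qquad \Delta_d=\sum_{\substack{n_1+\dots+n_m=d\\ n_j\ge1}}(\mathbb E-\tilde{\mathbb E})\big[X_x^{[n_1]}\otimes\dots\otimes X_x^{[n_m]}\big].$$

In $\Delta_d$ we take $m=\min(d,E)$, and $X^{[n]}f=\frac1{n!}\nabla^nf[X,\dots,X]$ in the coordinates $\theta$.

A load is a differential operator in $m$ weight variables. Its coefficients come from the analytic functions

$$\mathbb E\big[X_x(w_1)^{\otimes n_1}\otimes\dots\otimes X_x(w_m)^{\otimes n_m}\big],\qquad m\le E.$$

We call these the *$E$-point moments* of degree $\sum_j n_j$.

### A key lemma à la Lindeberg

**Key Lemma.**

*(i) As $\eta\to0$, $\eta^{-r}S(\eta)$ converges to the value in which each group of size $m$ has load $M_m$.*

*Now suppose two landscapes share $g,l,\theta_0$ and all $E$-point moments of degree less than $d$, where $d\ge3$.*

*(ii) For each fixed $E$-epoch grid, $L-\tilde L=O(\eta^d)$.*

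*(iii) Let $E\ge2$ and $m=\min(d,E)$. Take a probe in which one group has size $m$ and all others have size $2$. Then $\eta^{-(r+d-m)}(S-\tilde S)$ converges to a sum over the groups of size $m$. Each summand is the value in which that group has load $\Delta_d$ and all others have load $M_2$.*

*Proof.* Put $K_xf(\theta)=f(\theta+\eta V_x(\theta))$, and define $\bar K$ likewise from $V$. Then

$$L(\pi,\eta)=\mathbb E\,(K_{n_0}\cdots K_{n_{T-1}}l)(\theta_0).$$

*Operator bounds.* Call a family of operators $O(\eta^k)$ when, after division by $\eta^k$, it is equicontinuous on $C^\infty(\mathbb R^p)$, uniformly in the data. Such bounds multiply over products with a bounded number of factors.

By the chain rule and Gronwall's inequality, any composition $\Psi$ of at most $t/\eta$ updates obeys $|\Psi(\theta)|\le c(1+|\theta|)$ and $|\nabla^k\Psi|\le c_k$ for $k\geq1$. So every stretch of consecutive operators $K_x$ or $\bar K$ is $O(1)$. Taylor's theorem gives

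$$K_x=\bar K+R_{x,1}+\dots+R_{x,d}+O(\eta^{d+1}),\qquad R_{x,n}f(\theta)=\frac{\eta^n}{n!}\nabla^nf\big(\theta+\eta V(\theta)\big)\big[X_x(\theta)^{\otimes n}\big].\tag{2}$$

Moreover, $\eta^{-n}R_{x,n}=X_x^{[n]}+O(\eta)$ and $K_x=I+O(\eta)$.

*Limits of stretches.* Within an epoch, the updates use independent fields with mean $V$. This remains true if some points come from $\tilde{\mathcal D}$ or are replaced by $V$. Consider a stretch within one epoch whose duration tends to $\tau$. Its noise terms sum to a martingale of variance $O(\eta)$, so Gronwall's inequality gives $\Psi(\theta)\to\phi_\tau(\theta)$ in probability for each $\theta$.

The derivative bounds and Arzelà–Ascoli upgrade this to convergence in probability in $C^\infty$ on compact sets. We split longer stretches at the epoch boundaries. Hence, in a product of boundedly many $O(1)$ factors applied to $l$, replacing each stretch by $U_\tau$ causes a bounded error that tends to $0$ in probability. The error therefore tends to $0$ in expectation.

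*Part (i).* Consider a swap with group point $x$ and stand-in $y$. Summing over its two states places the following in its two slots:

$$K_x\otimes K_y-K_y\otimes K_x=(K_x-K_y)\otimes K_y-K_y\otimes(K_x-K_y).\tag{3}$$

Here $K_x-K_y=\eta(X_x-X_y)+O(\eta^2)$. So $\eta^{-r}S$ tends to the expectation of (1) with the operators $X_x-X_y$. Each stand-in now appears linearly, is independent of the other points, and has $\mathbb EX_y=0$. Dropping the stand-ins proves (i).

*Part (ii).* Change the laws of the training points from $\mathcal D$ to $\tilde{\mathcal D}$ one at a time. When changing the point $x$, condition on the others and expand its $E$ uses by (2).

Consider the term with degrees $n_1,\dots,n_E$, where degree $0$ means $\bar K$. It is a finite linear combination of products $\prod_j\partial^{\mu_j}(X_x^{\otimes n_j})(w_j)$. Neither the coefficients nor the points $w_j$ depend on $x$. So its expectation is determined by derivatives of an $E$-point moment of degree $\sum_j n_j$.

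Hence all terms of degree less than $d$ cancel between the two laws. What remains is $O(\eta^d)$, which proves (ii).

*Part (iii).* Make the same replacements in $S$. Suppose $x$ takes part in $k$ swaps. After the cancellation, its uses contribute $O(\eta^d)$. By (3), each of the other $r-k$ swaps contributes $O(\eta)$. So replacing $x$ changes $S$ by $O(\eta^{d+r-k})$.

The $O(1/\eta)$ unreserved points have $k=0$, and the stand-ins have $k=1$. Together they contribute $O(\eta^{d+r-1})$. Since $m\ge2$, only points whose groups have size $m$ contribute at order $\eta^{d+r-m}$.

Take such a point $x$ and a term of degree exactly $d$. If one of its swapped uses has degree $0$, that swap contributes $\bar K\otimes K_y-K_y\otimes\bar K$. This is an extra factor $O(\eta)$, so the term is negligible. Thus all $m$ swapped uses have positive degree. If $m<E$, then $m=d$, so its other uses have degree $0$.

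The surviving degree tuples are exactly those in $\Delta_d$. We pass to the limit as in (i). Every other group receives the load $M_2$, which is common to the two landscapes because $d\ge3$. □

### From values to symbols

We now work in the coordinates $z$, where $U_\tau z^b=e^{-\tau\lambda\cdot b}z^b$. Write $\theta_0=h(\zeta)$.

An analytic differential operator $A=\sum_{\mu,\nu}a_{\mu,\nu}z^\nu\partial^\mu$ acts on monomials by

$$Az^b=\sum_{\gamma\in\mathbb Z^p}A^\gamma(b)\,z^{b+\gamma},\qquad A^\gamma(b)=\sum_\mu a_{\mu,\gamma+\mu}\prod_ib_i(b_i-1)\cdots(b_i-\mu_i+1).$$

We call $\gamma$ the **shift**. Each $A^\gamma$ is a polynomial. It vanishes at every $b\in\mathbb N^p$ with $b+\gamma\notin\mathbb N^p$. Our operators kill constants, so also $A^\gamma(0)=0$.

The **symbol** $\sigma^{\gamma_1\dots\gamma_m}(b,b')$ of a load is the polynomial obtained by replacing $A_1\otimes\dots\otimes A_m$ with

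$$\prod_{j=1}^m\Big(A_j^{\gamma_j}(b_j)-\mathbf 1_{\gamma_j=0}\,A_j^0(b'_j)\Big),\qquad b_j,b_j'\in\mathbb R^p .$$

Setting $b'=0$ recovers the load's action on all products of monomials. So the symbols determine the load near $z=0$, and by analyticity everywhere.

**Lemma 1.** *For large gaps, a probe's value is an absolutely convergent series*

$$\sum_{\beta_0,\dots,\beta_{2r}\in\mathbb N^p}c(\beta_0,\dots,\beta_{2r})\exp\Big(-\sum_k\tau_k\,\lambda\cdot\beta_k\Big).$$

*The value on any non-empty open set of gaps determines the non-zero coefficients and their exponents.*

*Choose a shift for each swap, and define indices from left to right as follows. Start at $\beta_0=0$. At a swap's first instant subtract its shift, and at its second instant do nothing. If all the indices lie in $\mathbb N^p$, their coefficient is*

$$F_{\beta_{2r}}\prod_{\rm groups}\sigma(b,b').\tag{4}$$

*Here each group uses its own load and shifts, and $b_j,b_j'$ are the indices just after the two instants of its $j$th swap.*

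*Proof.* Expand $F$ in monomials, apply the factors of (1) from right to left, and evaluate at $\zeta$. By Cauchy's estimates, $|A^\gamma(b)|\le R^{1+|b|+|b+\gamma|}$ for some $R$ independent of the data. This gives absolute convergence for large gaps.

By rational independence, the numbers $\lambda\cdot\beta$ are distinct. They also tend to infinity. So the series determines its coefficients: in one variable at a time, peel off the most slowly decaying exponential.

The value is a polynomial in derivatives of $l$, of the flow, and of the moments, all evaluated along the flow from $\theta_0$. It is therefore analytic on $\mathbb R^{2r+1}$, and an open set of gaps determines it.

For (4), note that the identity preserves the index. So a swap with non-zero shift must place its operator at its first instant. A swap with zero shift may place it at either instant, with opposite signs. Finally, $\zeta^{\beta_0}=1$. □

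The gaps that keep each instant in its prescribed epoch form a non-empty open set. So **every identity between values that the Key Lemma supplies holds coefficient by coefficient**.

Call a swap **lowering of type $i$** when its shift is $-e_i$ and no other instant lies between its two instants. Reading from left to right, it adds $e_i$ to the index. An **$i$-pair** is a group of two such swaps. Since $X_x^{-e_i}(b)=X_x^i(0)b_i$, an $i$-pair with load $M_2$ contributes

$$C_{ii}\,b_i\,c_i\tag{5}$$

to (4), where $b,c$ are the indices just after its two swaps. The integers $b_i,c_i$ are positive. In particular, the probe made of one $i$-pair has the coefficient $2F_{2e_i}C_{ii}=\lambda_iC_{ii}$.

**Lemma 2.** *Fix $2\le m\le E$ and shifts $\gamma_1,\dots,\gamma_m$. There is a Zariski-dense set of $(b,b')$, each realized by a probe with one main group of size $m$ and otherwise only pairs. When the pairs have load $M_2$, the coefficient (4) equals*

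$$k\,F_\beta\prod_iC_{ii}^{a_i}\cdot\sigma^{\gamma_1\dots\gamma_m}(b,b'),$$

*where $\sigma$ is the main group's symbol. The integer $k>0$ and the vectors $a,\beta\in\mathbb N^p$ do not depend on the landscape, and every entry of $\beta$ is at least $3$.*

*Proof.* Put the $j$th main swap in epoch $j$. Choose $u_j,v_j\in\mathbb N^p$ such that, entrywise,

$$u_j\ge\gamma_j+3,\qquad u_1\ge\sum_{j\ge2}(u_j+v_j).$$

In epoch $j$, put $u_{j,i}$ lowering swaps of type $i$ before the main swap, and $v_{j,i}$ between its two instants.

Pair each lowering swap in epochs $2,\dots,m$ with one of the same type in epoch $1$. The second inequality makes this possible. Give each remaining lowering swap of epoch $1$ a new partner at the end of epoch $E$.

All indices then lie in $\mathbb N^p$, the last has entries at least $3$, and

$$b_j=\sum_{q\le j}(u_q-\gamma_q)+\sum_{q<j}v_q,\qquad b_j'=b_j+v_j .$$

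The map $(u,v)\mapsto(b,b')$ is an affine bijection. The allowed $(u,v)$ include all lattice points in a translate of a non-empty open cone, so they are Zariski dense. The formula follows from (4) and (5). □

### Proof of Theorem 1

*(1) ⇔ (2).* Fix a grid. For $\eta$ in a compact real interval, the trajectories stay in a compact set that does not depend on the data. The fields $V_x$ are holomorphic and uniformly Lipschitz on a complex neighborhood of that set. So $l(\theta_T)$ extends holomorphically to a neighborhood of the interval, with a bound uniform in the data. Hence $L(\pi,\cdot)$ is analytic on $\mathbb R$.

*(3) ⇒ (1).* Apply Key Lemma (ii) for every $d$. This step and the previous one hold for all $E\ge1$ and need no genericity.

*(2) ⇒ (3).* We show by induction on $d$ that the $E$-point moments of degree $d$ agree. This suffices, since bounded random vectors are determined by their moments. The moments of degree $1$ vanish.

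For $d=2$, we use Key Lemma (i). The probe made of one $i$-pair gives $\tilde C_{ii}=C_{ii}$. In Lemma 2 with $m=2$, the factor in front of $\sigma$ is now non-zero and common to both landscapes. So the symbols of $M_2$ and $\tilde M_2$ agree on a Zariski-dense set. Hence $M_2=\tilde M_2$.

Let $d\ge3$ and $m=\min(d,E)$. It suffices to prove $\Delta_d=0$. Indeed, different tuples $(n_j)$ give derivatives of different orders in $\Delta_d$, so the moments then agree for each tuple separately. By repeating weights, every $E$-point moment of degree $d$ can be written with exactly $m$ positive exponents.

Since $S=\tilde S$, the sum of values in Key Lemma (iii) vanishes.

CASE $E\ge3$ — Here $m\ge3$. In the probes of Lemma 2, only the main group has size $m$. So the symbols of $\Delta_d$ vanish on a Zariski-dense set, and $\Delta_d=0$.

CASE $E=2$ — Here $m=2$, so the pairs also take turns carrying $\Delta_d$. An $i$-pair with this load contributes the symbol of $\Delta_d$ with both shifts equal to $-e_i$. Call it $\sigma_i(b,c)$. We **claim** that $\sigma_i=0$. Given the claim, only the main group's summand survives, and we conclude as in the previous case.

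The polynomial $\sigma_i$ is symmetric in $b$ and $c$, because $\Delta_d$ is symmetric in its two slots. It vanishes when $b_i=0$ or $c_i=0$. So

$$\rho_i(b,c)=\frac{\sigma_i(b,c)}{C_{ii}b_ic_i}$$

is a symmetric polynomial.

Consider probes made only of pairs. The indices of such a probe follow an increasing lattice path from $0$ to some $a\ne0$ in epoch $1$, and from $a$ to $2a$ in epoch $2$. The pairs match the steps of the two halves, preserving type. Every such path and matching arises from a probe.

Divide the vanishing coefficient by $F_{2a}\neq0$ and by the factors (5). This gives

$$\sum_{\rm pairs}\rho_i(b,c)=0,\tag{6}$$

where $i$ is the pair's type and $b,c$ are the upper endpoints of its two steps.

Exchanging the partners of two $i$-pairs in (6) gives

$$\rho_i(b,c)+\rho_i(\bar b,\bar c)=\rho_i(b,\bar c)+\rho_i(\bar b,c).$$

Taking $a=\bar b$, we obtain this for all lattice points with $0<b<\bar b<c<\bar c<2\bar b$ entrywise. These are Zariski dense, so the identity holds everywhere. Setting $\bar b=\bar c=0$ and using symmetry gives $\rho_i(b,c)=Q_i(b)+Q_i(c)$ for a polynomial $Q_i$.

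Give the step from $b-e_i$ to $b$ the cost $Q_i(b)$. By (6), every increasing path from $0$ through $a$ to $2a$ has total cost $0$. Varying the first half shows that the cost $\Phi(a)$ of a path from $0$ to $a$ does not depend on the path.

Summing along one coordinate at a time shows that $\Phi$ is a polynomial. Since $\Phi(2a)=0$ for all $a\in\mathbb N^p$, we have $\Phi=0$. Thus $Q_i(b)=\Phi(b)-\Phi(b-e_i)=0$, which proves the claim. □

### Proof of Theorem 2

By Key Lemma (i), every probe has the same value in the two landscapes.

*The spectrum.* The probe made of one $i$-pair has a non-zero term in which $\tau_1$ has the exponent $\lambda_i$. By Lemma 1, $\lambda_i$ is therefore an $\mathbb N$-combination of the $\tilde\lambda_j$. The same holds with the landscapes exchanged, so the two spectra generate the same additive semigroup.

By rational independence, each spectrum is that semigroup's set of irreducible elements. Hence $p=\tilde p$ and, after reordering, $\lambda=\tilde\lambda$. The same coefficient then gives $C_{ii}=\tilde C_{ii}$.

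Reversing the axis $z_i$ negates $\kappa_i$ and fixes the other $\kappa_j$. We orient the axes so that all $\kappa_i$ and $\tilde\kappa_i$ are positive.

*Most coefficients of $F$.* Start with an $i$-pair in epochs $1$ and $2$, and add one more group of two swaps. Its first swap is lowering of type $i$ in epoch $1$. Its second has shift $0$ and encloses the pair's epoch-$2$ swap and nothing else.

Since $X_x^0(b)=\sum_k\partial_kX_x^k(0)b_k$, the zero-shift swap contributes

$$X_x^0(b)-X_x^0(b+e_i)=-\partial_iX_x^i(0).$$

So the two groups together add $3e_i$ to the final index, and contribute $-\kappa_iC_{ii}$ times a positive integer.

Combine $a_i$ plain pairs with $a_i'$ such units for each $i$. After cancelling the common factors, we find that

$$F_{2a+3a'}\prod_i\kappa_i^{a_i'}$$

agrees between the landscapes for all $a,a'\in\mathbb N^p$. Taking $a'=0$ gives $F_{6e_i}=\tilde F_{6e_i}\neq0$. Taking $a=0$ and $a'=2e_i$ then gives $\kappa_i=\tilde\kappa_i$. Hence

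$$F_\beta=\tilde F_\beta\quad\text{whenever no entry of }\beta\text{ equals }1.\tag{7}$$

*The noise.* By (7), the factor in front of $\sigma$ in Lemma 2 is common to both landscapes, and it is non-zero. So $M_m=\tilde M_m$ in the coordinates $z$, for all $2\le m\le E$.

*The metric.* Write both metrics in the coordinates $z$, and put $\delta=g-\tilde g$. Then $\delta(0)=0$. Since $\Lambda z$ is the $g$-gradient of $F$ and the $\tilde g$-gradient of $\tilde F$,

$$\delta(z)\,\Lambda z=\nabla(F-\tilde F).\tag{8}$$

The one-form $\tilde g\tilde X_x$ is closed. At each point, the mean square of $d(\tilde gX_x)$ is determined by $M_2=\tilde M_2$, so it vanishes. By continuity, $\tilde gX_x$ is almost surely closed. Since $gX_x$ is closed, so is $\delta X_x$.

Suppose $\delta\ne0$. Let $\delta_n$ be its lowest homogeneous part, of degree $n\ge1$. Then $\delta_nX_x(0)$ is almost surely closed. Because $C$ is non-singular, every column of $\delta_n$ is closed.

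So $\partial_k(\delta_n)_{ij}$ is symmetric in all three indices. Thus $\delta_n$ is the Hessian of a homogeneous polynomial $W$ of degree $n+2$. Comparing coefficients in (8) gives

$$(\lambda\cdot\alpha-\lambda_i)\,W_\alpha=F_\alpha-\tilde F_\alpha\qquad\text{whenever }|\alpha|=n+2\text{ and }\alpha_i>0 .$$

If $\alpha$ has two non-zero entries $i\neq j$, subtracting the two equations gives $(\lambda_i-\lambda_j)W_\alpha=0$. If $\alpha=(n+2)e_i$, the right side vanishes by (7), and the left side is $(n+1)\lambda_iW_\alpha$. So $W=0$, a contradiction.

Hence $g=\tilde g$ near $0$, and by analyticity on all of $\mathbb R^p$. By (7) and (8), $F=\tilde F$.

*The initialization.* The probe with no swaps has the coefficients $F_\beta\zeta^\beta$. Taking $\beta=3e_i$ gives $\zeta=\tilde\zeta$. So $\psi=\tilde h\circ h^{-1}$ has all the stated properties. □

### Proofs of Prop 1 and the corollaries

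**Prop 1.** Let $l_2$ be the quadratic part of $l$. The conjugacy equation $Dh(z)\Lambda z=\nabla l(h(z))$ gives the recursion

$$(\lambda\cdot\alpha-\lambda_i)\,h^i_\alpha=\big[\partial_i(l-l_2)\circ h\big]_\alpha,\qquad|\alpha|\ge2 .$$

Give each degree-$n$ Taylor coefficient of $l$, for $n\ge3$, the grade $n-2$. By induction, $F_\alpha$ is a polynomial in these coefficients, homogeneous of grade $|\alpha|-2$, whose coefficients are rational in $\lambda$.

For the perturbed loss, $F_\alpha$ is thus a polynomial in $c$. Its part of degree $|\alpha|-2$ is the coefficient $F_\alpha$ that belongs to the loss $l_2+c$.

Let $c$ have all its coefficients equal to $1$, and suppose $\max\lambda_i<2\min\lambda_i$. For $l_2+c$, the recursion gives $h_\alpha^i>0$ for all $|\alpha|\ge2$. Hence $F_\alpha\ge\lambda_ih^i_{\alpha-e_i}>0$ whenever $|\alpha|\ge3$ and $\alpha_i>0$.

So each of these rational functions of $\lambda$ is non-zero. Discard their zeros and the rationally dependent $\lambda$, which together form a null set. For the remaining $\lambda$, each $F_\alpha$ is a non-zero polynomial in $c$. Almost every $c$ avoids their countably many zero sets. □

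**Corollary 1.** An isometry between connected open subsets of Euclidean space is the restriction of a rigid motion. So Theorem 2 supplies a rigid motion, and by analyticity it identifies the testing losses on all of $\mathbb R^p$. Now apply Theorem 1. The converse follows from (3) ⇒ (2), since SGD commutes with rigid motions.

The motion $\tilde h\circ h^{-1}$ does not depend on $E$. So agreement for all $E$ gives equal finite-dimensional laws, and these determine the law of a continuous field. □

**Corollary 2.** Let $P(q)=\det(q_{i+j})_{0\le i,j\le E}$ for $q\in\mathbb R^{2E+1}$. Let $\varrho$ be the uniform density on $[-1,1]^{2E+1}$. Let $\chi$ be smooth, supported in the interior of that cube, with $\int\chi=1$.

For small $\epsilon>0$, both $\varrho\pm\epsilon P(\partial)\chi$ are probability densities with mean zero, because $P$ is homogeneous of degree $E+1\ge2$. Draw $\xi$ from one of them, and independently draw $\omega$ uniformly from $[-1,1]^p$. Put

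$$l_x(\theta)=l(\theta)+\omega\cdot\theta+\sum_{j=0}^{2E}\xi_j\frac{\sin^{j+1}(\theta^1)}{j+1}.$$

Both landscapes satisfy our regularity conditions and have $C\succ0$.

The gradients at $w_1,\dots,w_k$ depend on $\xi$ only through the linear forms $\sum_j\xi_jy_a^j$, where $y_a=\sin w_a^1$. The two characteristic functions of these forms, at $(t_a)$, differ by a non-zero constant times $P(q)\hat\chi(q)$, where $q_j=\sum_at_ay_a^j$.

For $k=E$, the matrix $(q_{i+j})$ has rank at most $E$. So $P(q)=0$, the $E$-point laws agree, and the $E$-epoch losses agree.

For $k=E+1$, we have $P(q)=\prod_at_a\prod_{a<b}(y_a-y_b)^2$. Choose the $y_a$ distinct, with $\cos w_a^1\ne0$. Both $\hat\chi$ and the characteristic function of $\omega$ are non-zero near the origin. So the $(E+1)$-point laws differ, and Theorem 1 supplies a grid that separates the landscapes. □

**Corollary 3.** Write $\nabla l_x(w')=\Gamma_{w'}(\nabla l_x(w))$. By Theorem 1, the two-point laws agree. So for each $w'$, the same relation holds almost surely for $\tilde l_x$. Since $\nabla l_x(w)$ and $\nabla\tilde l_x(w)$ have the same law, all finite-dimensional laws agree. □

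### Future topics

Our probes need reused data, so they leave the first epoch open.

**Question 1.** *At a generic minimum, do one-epoch testing losses determine the one-point laws?*

Along a valley such as Tenka's HELIX, some $\lambda_i$ vanish and the exponents of Lemma 1 collide.

**Question 2.** *Can the slow drift along a valley separate the terms that the Hessian does not?*
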